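\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\real}{Re}

\begin{document}

\title{An Exponential Proximity Lower Bound for Relaxations of\\
Directed Discrete Midpoint Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tamura and Tsurumi proved proximity bounds linear in $n$ for a function on
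$\ZZ^n$ that is the restriction of a directed discrete midpoint convex
(DDM-convex) function in continuous or half-integral variables.
We study how far these bounds extend to arbitrary finite-valued DDM-convex
functions. A relaxation is required to be DDM-convex on the finer domain
and to have nearby minimizers under every linear perturbation; it need not
agree with the given function anywhere.
For each $n\ge7$ we construct a function for which every such relaxation has
proximity distance greater than $2^{n-6}-2$.
For $n\ge 2$, smoothing by a box spline always achieves $n2^{n-2}-1/2$.
Hence the optimal distance is $2^n$ up to a factor $O(n)$, both for
continuous and for half-integral relaxations.
\end{abstract}

\section{Introduction}\label{intro}

A submodular set function extends to a convex function on the unit cube
\cite{Lov83}. Applied cube by cube, this construction extends an
L$^\natural$-convex function on $\ZZ^n$ to an L$^\natural$-convex function
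on $\RR^n$ \cite{MS00}. Moreover, the minimizers of a continuous
L$^\natural$-convex function and those of its restriction to $\ZZ^n$
satisfy a proximity bound $n$ in the $\ell_\infty$-norm \cite{MT09}.
Thus one can pass between discrete and continuous variables without
leaving the class and without moving the minimizers far.

Tamura and Tsurumi \cite{TT21} studied a larger class, following a proposal
of Tardella. For $x,y\in\ZZ^n$, let $\mu(x,y)$ be obtained by rounding each
component of $(x+y)/2$ toward $x$. A function
$f:\ZZ^n\to\RR\cup\{+\infty\}$ is {\em directed discrete midpoint convex
(DDM-convex)} if
\begin{equation}\label{ddm}
 f(x)+f(y)\ge f(\mu(x,y))+f(\mu(y,x))\qquad(x,y\in\ZZ^n).
\end{equation}
The class contains the L$^\natural$-convex functions and is contained in
the integrally convex functions of \cite{FT90}. A continuous convex
function $F:\RR^n\to\RR\cup\{+\infty\}$ is {\em $\RR$-DDM-convex} if
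$x\mapsto F(x/\alpha)$ is DDM-convex on $\ZZ^n$ for every positive integer
$\alpha$.

We consider two finer domains, $\Omega=\RR^n$ and $\Omega=\HH^n$, where
$\HH=\frac12\ZZ$. We call $F$ {\em DDM-convex on $\RR^n$} if it is
$\RR$-DDM-convex, and {\em DDM-convex on $\HH^n$} if $x\mapsto F(x/2)$ is
DDM-convex on $\ZZ^n$. Effective domains are always assumed to be nonempty.
For $p\in\RR^n$ we write $(f-p)(x)=f(x)-p\cdot x$.
A DDM-convex function $F$ on $\Omega$ is a {\em $\rho$-relaxation} of $f$ if
\begin{quote}
for every $p\in\RR^n$ and every minimizer $z\in\ZZ^n$ of $f-p$, the function
$F-p$ has a minimizer $\bar x\in\Omega$ with $\|\bar x-z\|_\infty\le\rho$.
\end{quote}
If $f$ is the restriction of $F$ to $\ZZ^n$, the proximity theorems
\cite[Theorems~9.1 and 7.3]{TT21} say that $F$ is an $n$-relaxation when
$\Omega=\RR^n$ and an $(n/2)$-relaxation when $\Omega=\HH^n$.

These theorems start from $F$. When only $f$ is given, the obvious candidate
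for $F$ is its convex closure, but this need not be $\RR$-DDM-convex
\cite[Remark~9.2]{TT21}. In fact, there may be no $\RR$-DDM-convex extension
at all (Example~\ref{ex:three}). One may still hope that some other
relaxation retains a linear, or at least polynomial, proximity bound.
We show that this is impossible, and determine the best bound up to a factor
$O(n)$. The following results hold for both choices of $\Omega$.
\begin{itemize}
\item
For $n\ge7$ there is a DDM-convex function $f:\ZZ^n\to\RR$ without a
$(2^{n-6}-2)$-relaxation. No assumption is made on how the relaxation is
obtained from $f$, and the failure occurs at a vector $p$ for which $f-p$
has a unique minimizer (Theorem~\ref{thm:lower}).
\item
For $n\ge2$ every DDM-convex function $f:\ZZ^n\to\RR$ has an
$(n2^{n-2}-\frac12)$-relaxation (Theorem~\ref{thm:upper}).
\end{itemize}

The lower bound is the main result. Its proof uses one variable to store
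$m=2^{n-3}$ periodic functions, each invariant along a different diagonal
direction. DDM-convexity forces a relaxation to reproduce these invariances,
on average, on the finer lattice. A Fourier coefficient of the sum of the $m$
functions then satisfies a linear recurrence of order $m$. A nonzero
solution can vanish at $m-1$ consecutive integers, but not at $m$
consecutive points of $\HH$, and these points occupy an interval only about
half as long.

Extensions that stay within the class are also available for the L-convex
functions over classical root systems of Iwamasa \cite{Iwa26}, and
half-integral relaxations underlie the L-extendable functions of Hirai
\cite{Hir15}. A lower bound of a different kind, quadratic in $n$, was given
by Moriguchi et al.\ \cite{MMTT19} for the proximity between an integrally
convex function and its scaling. We know of no earlier bound on the distance
from a DDM-convex function to its best relaxation.
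The smoothing in our upper bound is a standard box spline operator
\cite{BHR93}; the idea of deducing shape properties of a box spline surface
from differences of its coefficients goes back to Dahmen and Micchelli
\cite{DM88}.

Section~\ref{sec:diff} expresses DDM-convexity by mixed differences.
Section~\ref{sec:upper} proves the upper bound.
Section~\ref{sec:waves} develops the construction that passes invariances
to a relaxation, and Section~\ref{sec:lower} derives the lower bound from it.

\section{Difference inequalities}\label{sec:diff}

We first put DDM-convexity of finite-valued functions in a form that can be
checked one coordinate at a time.

Let $e_i$ be the $i$th unit vector, $\one_I$ the characteristic vector of
$I\subseteq\{1,\dots,n\}$, and $\one$ the all-one vector. We write
$\Delta_vf(x)=f(x+v)-f(x)$ and $\Delta_i=\Delta_{e_i}$, and put
\[
 V_i=\{v\in\{-1,0,1\}^n\mid v_i=1\},\qquad
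 K_i=\{v\in\RR^n\mid v_i=\|v\|_\infty\}.
\]
The following facts are taken from \cite{TT21}.
\begin{enumerate}
\item[(F1)] DDM-convexity is preserved by nonnegative linear combinations,
integer translations, and permutations and sign changes of the variables.
For a univariate discrete convex function $\psi$, the functions $\psi(x_i)$
and $\psi(x_i\pm x_j)$ $(i\ne j)$ are DDM-convex
(Proposition~2.4 and Theorem~3.8).
\item[(F2)] A DDM-convex function is integrally convex, and hence is the
restriction of a convex function on $\RR^n$ (Section~3).
\item[(F3)] A function $f:\ZZ^n\to\RR$ is DDM-convex if \eqref{ddm} holds
whenever $\|x-y\|_\infty=2$ (Theorem~5.1).
\item[(F4)] If $f$ is DDM-convex and $w\ge\zero$ is an integer vector
vanishing outside $I$, then $f(\zero)+f(w+\one_I)\ge f(\one_I)+f(w)$
(a case of the parallelogram inequality, Theorem~4.6).
\end{enumerate}

\begin{lemma}\label{lem:discrete}
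A function $f:\ZZ^n\to\RR$ is DDM-convex if and only if
\begin{equation}\label{mixed}
 \Delta_i\Delta_vf\ge0\qquad(i=1,\dots,n;\ v\in V_i).
\end{equation}
In this case $\Delta_if(x')\ge\Delta_if(x)$ for all $x,x'\in\ZZ^n$ with
$x'-x\in K_i$.
\end{lemma}
\begin{proof}
For $v\in V_i$ and $y=x+v+e_i$ we have $\mu(x,y)=x+e_i$ and $\mu(y,x)=x+v$.
Thus \eqref{ddm} implies \eqref{mixed}.

Conversely, assume \eqref{mixed}. Since
$\Delta_{-e_i}\Delta_{-v}f(x)=\Delta_i\Delta_vf(x-e_i-v)$, we have
$\Delta_{v_ie_i}\Delta_vf\ge0$ for all $v\in\{-1,0,1\}^n$ and all $i$.
Let $\|y-x\|_\infty=2$, let $v$ be the sign vector of $y-x$, and put
$a=y-x-v$. Then $\mu(x,y)=x+a$, $\mu(y,x)=x+v$, and $a_i\in\{0,v_i\}$.
Adding $a$ one component at a time gives
$\Delta_vf(x+a)\ge\Delta_vf(x)$, which is \eqref{ddm}. Now apply (F3).
The last assertion holds because every integer vector in $K_i$ is a sum of
vectors in $V_i$.
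\end{proof}

\begin{lemma}\label{lem:continuous}
A continuous function $F:\RR^n\to\RR$ is $\RR$-DDM-convex if and only if
\begin{equation}\label{mixedR}
 \Delta_{se_i}\Delta_{tv}F\ge0\qquad
 (s,t\ge0;\ i=1,\dots,n;\ v\in V_i\cap\{-1,1\}^n).
\end{equation}
In this case $\Delta_{se_i}F(x')\ge\Delta_{se_i}F(x)$ whenever $s\ge0$ and
$x'-x\in K_i$.
\end{lemma}
\begin{proof}
Let $F$ be $\RR$-DDM-convex. At a rational point and for rational $s,t$,
\eqref{mixedR} is a sum of inequalities \eqref{mixed} for $F(\cdot/\alpha)$
with a suitable $\alpha$. The general case follows by continuity.

Conversely, \eqref{mixedR} implies the last assertion, since
$V_i\cap\{-1,1\}^n$ generates the cone $K_i$. By Lemma~\ref{lem:discrete},
every $F(\cdot/\alpha)$ is then DDM-convex. In particular, $F$ is midpoint
convex on rational points, and so it is convex by continuity.
\end{proof}

\begin{example}\label{ex:three}
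Write $t^+=\max\{t,0\}$, and define $f:\ZZ^3\to\RR$ by
\[
 f(x)=\Bigl(\sum_{i=1}^3\min\{x_i^+,1\}-1\Bigr)^++\sum_{i=1}^3(x_i-1)^+.
\]
The difference $\Delta_if(x)$ is $0$ for $x_i<0$, lies in $[0,1]$ for
$x_i=0$, and is $1$ for $x_i>0$. Hence $f$ is DDM-convex by
Lemma~\ref{lem:discrete}.

Let $F$ be any convex extension of $f$, and put $\ell(x)=x_1+x_2+x_3-1$.
On the orthant $x\le\zero$ we have $F\le0$, with equality at the interior
point $-\one$. Hence $F$ vanishes near $-\one$, and $F\ge0$ everywhere.
The same argument on the orthant $x\ge\one$ gives $F\ge\ell$.
As $F=\ell^+$ at $\zero,e_1,e_2,e_3,\one$, convexity yields $F=\ell^+$ on
the two tetrahedra with base $e_1,e_2,e_3$ and apex $\zero$ or $\one$.
Therefore \eqref{mixedR} fails at the point $\one/3$ for $i=1$,
$v=(1,-1,-1)$ and small $s=t>0$. Thus $f$ has no $\RR$-DDM-convex extension.
\end{example}

\section{Box spline relaxation}\label{sec:upper}

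We show that relaxations exist with a proximity bound depending only on $n$.

Let $n\ge2$ and $\beta=2^{n-2}$. Consider the random vector
\[
 Y=\sum_{v\in\{-1,1\}^n:\ v_1=1}U_v\,v,
\]
where the $U_v$ are independent and uniform on $[-\frac12,\frac12]$.
It has a density, its distribution is invariant under permutations and sign
changes of the coordinates, and
\begin{equation}\label{Ybound}
 |Y_i|\le\beta,\qquad |Y_i\pm Y_j|\le\beta\quad(i\ne j).
\end{equation}
Let $\rd(x)=\lfloor x+\frac12\one\rfloor$ denote componentwise rounding to
the nearest integer. For $f:\ZZ^n\to\RR$ define
\begin{equation}\label{spline}
 F(x)=\EE\,f(\rd(x+Y))\qquad(x\in\RR^n).
\end{equation}
This is the box spline surface with coefficients $f$ whose directions are
the unit vectors and the main diagonals of the cube.

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and let $f:\ZZ^n\to\RR$ be DDM-convex. Then the function $F$ in
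\eqref{spline} and its restriction to $\HH^n$ are
$(n2^{n-2}-\frac12)$-relaxations of $f$.
\end{theorem}

The proximity bound rests on the following monotonicity property.

\begin{lemma}\label{lem:gap}
Suppose in addition that $\zero$ minimizes $f$. Let $x\in\RR^n$ and
$\emptyset\ne I\subseteq\{1,\dots,n\}$ satisfy one of the following:
\begin{enumerate}
\item[\rm(a)] $|I|<n$ and $x_i-|x_j|\ge\beta$ for all $i\in I$, $j\notin I$;
\item[\rm(b)] $|I|=n$ and $x_i\ge\beta-\frac12$ for all $i$.
\end{enumerate}
Then $F(x+t\one_I)\ge F(x)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
For $z\in\ZZ^n$ put $\nu(z)=\min_{i\in I}z_i$, and let
\[
 R=\{z\in\ZZ^n\mid \nu(z)\ge0,\ \nu(z)\ge|z_j|\ (j\notin I)\}.
\]
By \eqref{Ybound}, almost surely $\rd(x+Y+\tau\one_I)\in R$ for all
$\tau\ge0$. Let $z^\circ$ have components $z_i-\nu(z)$ for $i\in I$ and $0$
elsewhere. For $z\in R$ and $i\in I$ we have $z-z^\circ\in K_i$, so that
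\begin{equation}\label{stepweight}
 \Delta_if(z)\ge\Delta_if(z^\circ).
\end{equation}
Call the right-hand side the weight of the step from $z$ to $z+e_i$.
It is defined for all $z\in\ZZ^n$, depends only on $i$ and the components of
$z$ in $I$, and is unchanged when $\one_I$ is added to $z$.

Write $Y=U\one+Y'$ with $U=U_{\one}$, and fix $Y'$. As $\tau$ runs through
$\RR$, the point $\rd(x+Y'+\tau\one_I)$ makes a sequence of unit steps; we
order simultaneous steps by their indices. Let $G(\tau)$ be a step function
whose increments are the total weights of these steps. The sequence repeats,
shifted by $\one_I$, after $|I|$ steps. Hence $c=G(\tau+1)-G(\tau)$ is the
total weight of any $|I|$ consecutive steps.

Among these $|I|$ steps exactly one raises $\nu$, and we choose the block so
that this step is the last. All its steps then start from points with the
same value of $\nu$. Their weights therefore telescope to
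$c=f(w+\one_I)-f(w)$ for some $w\ge\zero$ vanishing outside $I$.
By (F4), $c\ge f(\one_I)-f(\zero)\ge0$.

Finally, \eqref{stepweight} gives, almost surely,
\[
 f(\rd(x+Y+t\one_I))-f(\rd(x+Y))\ge G(U+t)-G(U).
\]
The expectation of the right-hand side with respect to $U$ is
$\int_0^t(G(\tau+\frac12)-G(\tau-\frac12))\,d\tau=ct\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $F$ is continuous because $Y$ has a compactly supported
density. Let $v\in V_i\cap\{-1,1\}^n$. We can write $Y=Uv+Y'$, where $U$ is
uniform on $[-\frac12,\frac12]$ and independent of $Y'$. Then
\[
 \Delta_{tv}F(x)=\EE\int_0^t
 (\Delta_vf)\bigl(\rd(x+Y'+(\tau-\tfrac12)v)\bigr)\,d\tau\qquad(t\ge0),
\]
which is nondecreasing in $x_i$ by \eqref{mixed}. Thus $F$ is
$\RR$-DDM-convex by Lemma~\ref{lem:continuous}.

Averaging over $U_{\one}$ shows that $\EE\rd(x+Y)=x$. Hence the map
$f\mapsto F$ commutes with subtraction of linear functions. It also commutes
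with integer translations, permutations and sign changes. We may therefore
assume that $p=\zero$ and that $\zero$ is the given minimizer of $f$.

Take any $x\in\Omega$; by symmetry let $x_1\ge\dots\ge x_n\ge0$. For each
$k<n$ with $x_k-x_{k+1}>\beta$, reduce this gap to $\beta$ by subtracting a
multiple of $\one_{\{1,\dots,k\}}$. If $x_n>\beta-\frac12$, reduce it to
$\beta-\frac12$ by subtracting a multiple of $\one$. These operations stay
in $\Omega$, do not increase $F$ by Lemma~\ref{lem:gap}, and end in the
compact set $\{x\in\Omega\mid\|x\|_\infty\le n\beta-\frac12\}$.
A minimizer of $F$ on this set is thus a minimizer on $\Omega$.
\end{proof}

\section{Slopes and waves}\label{sec:waves}

In this section we derive constraints that every relaxation must satisfy.
All of them involve only its values on $\HH^n$.

\subsection{Slopes of a relaxation}

Put $\nabla_iF(x)=2(F(x+\frac12e_i)-F(x))$. For a positive integer $D$, we
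say that $F:\HH^n\to\RR$ {\em tracks $f:\ZZ^n\to\RR$ within $D$} if $F$ is
DDM-convex on $\HH^n$ and
\begin{equation}\label{track}
 \Delta_if(\lfloor x\rfloor-De_i)\le\nabla_iF(x)\le
 \Delta_if(\lfloor x\rfloor+De_i)\qquad(x\in\HH^n;\ i=1,\dots,n).
\end{equation}
By Lemmas~\ref{lem:discrete} and \ref{lem:continuous}, a finite-valued
DDM-convex function $F$ on $\Omega$ satisfies
\begin{equation}\label{cone}
 \nabla_iF(x')\ge\nabla_iF(x)\qquad(x,x'\in\Omega,\ x'-x\in K_i).
\end{equation}

\begin{lemma}\label{lem:track}
Let $f:\ZZ^n\to\RR$, let $F$ be DDM-convex on $\Omega$, and let $\rho\ge0$ be
an integer. Suppose that for each $z\in\ZZ^n$ there is some $p\in\RR^n$ such
that $z$ minimizes $f-p$ and $F-p$ has a minimizer $\bar x$ with
$\|\bar x-z\|_\infty\le\rho$. Then the restriction of $F$ to $\HH^n$ tracks
$f$ within $2\rho+2$.
\end{lemma}
\begin{proof}
The set $\dom F$ lies in no half-space, so its convex hull is $\RR^n$.
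Hence $F$ is finite on $\Omega$, by convexity or by (F2). For $z,p,\bar x$ as
in the statement, minimality gives
\[
 \Delta_if(z-e_i)\le p_i\le\nabla_iF(\bar x),\qquad
 \nabla_iF(\bar x-\tfrac12e_i)\le p_i\le\Delta_if(z).
\]
Let $x\in\HH^n$. For $z=\lfloor x\rfloor-(2\rho+1)e_i$ we have
$x-\bar x\in K_i$. For $z=\lfloor x\rfloor+(2\rho+2)e_i$ we have
$\bar x-\frac12e_i-x\in K_i$. The two inequalities in \eqref{track} now
follow from \eqref{cone}.
\end{proof}

\subsection{Inheritance of invariances}

Let $d=n-1$, and write points of $\RR^n$ as $(q,y)$ with $q\in\RR^d$ and
$y\in\RR$. Fix a positive integer $T$. A function on $\ZZ^d$ or $\HH^d$ is
{\em periodic} if it is invariant under translations by $T\ZZ^d$.
For a nonzero $v\in\{-1,0,1\}^d$ let
\[
 E(v)=\{w\in\{-1,0,1\}^d\mid w_j=v_j\mbox{ whenever }v_j\ne0\}.
\]
A {\em $v$-wave on $\ZZ^d$} is a periodic real-valued function invariant
under translation by every $w\in E(v)$. A {\em $v$-wave on $\HH^d$} is a
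periodic real-valued function invariant under translation by $w/2$ for every
$w\in E(v)$.

\begin{proposition}\label{prop:waves}
Let $g_0,\dots,g_M:\ZZ^d\to\RR$ be DDM-convex. Assume that $g_0$ is the sum
of a quadratic form and a periodic function, and that $u_l=g_l-g_{l-1}$ is a
$v^l$-wave for $l=1,\dots,M$. Then there are DDM-convex functions
$f_N:\ZZ^{n}\to\RR$, defined for all large integers $N$, with the following
properties.
\begin{enumerate}
\item[\rm(1)] Every point of $\ZZ^n$ is the unique minimizer of $f_N-p$ for
some $p\in\RR^n$.
\item[\rm(2)] Let $D$ be a positive integer. If $f_N$ is tracked within $D$
by some function for infinitely many $N$, then there are $v^l$-waves $W_l$
on $\HH^d$ such that $W=\sum_{l=1}^MW_l$ satisfies
\begin{equation}\label{sandwich}
\begin{split}
 \nabla_1W(q)&\ge\Delta_1g_M(z-De_1)-\Delta_1g_0(z+De_1),\\
 \nabla_1W(q)&\le\Delta_1g_M(z+De_1)-\Delta_1g_0(z-De_1)
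\end{split}
\end{equation}
for all $q\in\HH^d$, where $z=\lfloor q\rfloor$.
\end{enumerate}
\end{proposition}

The function $f_N(\cdot,y)$ will pass slowly through $g_0,\dots,g_M$ as $y$
increases. To define it, fix $C^\infty$ functions
$\theta,\chi,\Phi:\RR\to\RR$ and a constant $c>0$ such that
\begin{itemize}
\item $|\theta|\le3$, $0\le\theta'\le1$, $\theta''$ is bounded, and
$\theta(s)=s$ for $|s|\le2$;
\item $\chi$ is nondecreasing, $\chi(s)=0$ for $s\le0$, and $\chi(s)=1$ for
$s\ge1$;
\item $\Phi$ is convex, $\Phi(s)=s^+$ for $|s|\ge3$, and $\Phi''\ge c$ on
$[-1,2]$.
\end{itemize}
Choose $\Gamma>0$ with
\begin{equation}\label{Gamma}
 c\,\Gamma\ge\|u_l\|_\infty\bigl(2d\|\chi'\|_\infty+\|\chi''\|_\infty\bigr)
 \qquad(l=1,\dots,M).
\end{equation}
Put $b^l=v^l/\|v^l\|_1$ and
\[
 s_l=s_l(q,y)=\frac yN-20l-\sum_{j=1}^db^l_j\,\theta\Bigl(\frac{q_j}N\Bigr).
\]
We define
\begin{align*}
 \hat f_N(q,y)&=g_0(q)+\sum_{l=1}^M\bigl(u_l(q)\chi(s_l)+\Gamma N\Phi(s_l)\bigr)
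   +N^{-1/2}\|q\|_2^2,\\
 f_N(q,y)&=\hat f_N(q,y)+N^{-2}\bigl(\|q\|_2^2+y^2\bigr).
\end{align*}
In the rest of this section, the constants in $O(\cdot)$ may depend on $D$
and on the data fixed above. They do not depend on $N$ or on the point
considered.

\begin{lemma}\label{lem:fN}
For all large $N$, the function $\hat f_N$ is DDM-convex.
\end{lemma}
\begin{proof}
We verify \eqref{mixed} at a point $(q,y)$.

Case 1 ($i\le d$). Put $\chi_l=\chi(s_l(q,y))$. Since $s_1>\dots>s_M$, we
have $1\ge\chi_1\ge\dots\ge\chi_M\ge0$. Thus $g_0+\sum_l\chi_lu_l$ is a
convex combination of $g_0,\dots,g_M$ and satisfies \eqref{mixed}.
At the four points involved in $\Delta_i\Delta_v$, the value $\chi(s_l)$
differs from the constant $\chi_l$ by $O(1/N)$, and $u_l$ is bounded.
All second derivatives of $N\Phi(s_l)$ with respect to $(q,y)$ are $O(1/N)$.
Consequently
\[
 \Delta_i\Delta_v\hat f_N(q,y)\ge2N^{-1/2}-O(1/N)\ge0
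 \qquad(v\in V_i).
\]

Case 2 ($i=n$). Let $v=(w,1)$ with $w\in\{-1,0,1\}^d$. Terms independent of
$y$ contribute nothing. For the $l$th summand we have
\begin{equation}\label{integral}
 \Delta_n\bigl(u_l\chi(s_l)+\Gamma N\Phi(s_l)\bigr)(q,y)
 =\int_{s_l}^{s_l+1/N}\bigl(u_l(q)\chi'(\tau)+\Gamma N\Phi'(\tau)\bigr)d\tau.
\end{equation}
By the mean value theorem, translation by $(w,1)$ increases $s_l$ by
$\delta/N$, where
\[
 \delta=\sum_{j=1}^d|b^l_j|\,(1-v^l_jw_j\vartheta_j)
 \quad\mbox{for some }\vartheta_j\in[0,1].
\]
Thus $0\le\delta\le2$, and $\delta\ge1/d$ unless $w\in E(v^l)$. Since $u_l$
is a $v^l$-wave, in either case
$|u_l(q+w)-u_l(q)|\le2d\delta\|u_l\|_\infty$.

The translation changes \eqref{integral} by the integral, over the same
interval, of
\[
 \bigl[u_l(q+w)\chi'(\tau+\delta/N)-u_l(q)\chi'(\tau)\bigr]
 +\Gamma N\bigl[\Phi'(\tau+\delta/N)-\Phi'(\tau)\bigr].
\]
The second term is nonnegative. The first vanishes unless $\tau$ or
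$\tau+\delta/N$ lies in $[0,1]$. In that event both lie in $[-1,2]$, provided
$N\ge2$. The second term is then at least $c\,\Gamma\delta$, while the first
has absolute value at most
$\delta\|u_l\|_\infty(2d\|\chi'\|_\infty+\|\chi''\|_\infty)$.
By \eqref{Gamma} the sum is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:waves}]
By Lemma~\ref{lem:fN} and (F1), $f_N$ is DDM-convex. By (F2) applied to
$\hat f_N$, the function $f_N$ extends to a finite strictly convex function
on $\RR^n$. A subgradient of this extension at a lattice point gives (1).

To prove (2), put $y_l=(20l+10)N$ for $l=0,\dots,M$. If $|y-y_l|\le N$, then
$s_k\ge6$ for $k\le l$ and $s_k\le-6$ for $k>l$. If also
$\|q\|_\infty\le2N$, we obtain
\begin{equation}\label{slice}
 f_N(q,y)=g_l(q)+\Gamma\sum_{k=1}^l(y-20kN-b^k\cdot q)
 +\eta\|q\|_2^2+N^{-2}y^2,
\end{equation}
where $\eta=N^{-1/2}+N^{-2}$.
Let $N>D$ be large and let $F$ track $f_N$ within $D$. On
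$Q_N=\HH^d\cap[-N,N]^d$ define
\[
 W^N_l(q)=F(q,y_l)-F(q,y_{l-1})+\Gamma\,b^l\cdot q
 -\bigl(f_N(\zero,y_l)-f_N(\zero,y_{l-1})\bigr).
\]

\noindent\textbf{Claim.}
\begin{enumerate}
\item[(i)] $W^N_l=O(1)$ on $Q_N$.
\item[(ii)] $W^N_l(q+w/2)\ge W^N_l(q)-O(1/N)$ if $w\in E(v^l)$ and
$q,q+w/2\in Q_N$.
\item[(iii)] $\sum_lW^N_l$ satisfies \eqref{sandwich} up to an error
$O(N^{-1/2})$ if $q,q+e_1/2\in Q_N$.
\end{enumerate}

For (i), sum \eqref{track} with $i=n$ over the points $(q,y)$ with
$y\in\HH\cap[y_{l-1},y_l)$. With $z=\lfloor q\rfloor$, this shows that
$F(q,y_l)-F(q,y_{l-1})$ lies between the two numbers
\[
 f_N(z,y_l\pm D)-f_N(z,y_{l-1}\pm D),
\]
where the two signs agree. By \eqref{slice}, both are equal to
$f_N(\zero,y_l)-f_N(\zero,y_{l-1})-\Gamma\,b^l\cdot q+O(1)$.

For (ii), put $q'=q+w/2$. By \eqref{cone},
$\nabla_nF(q',y+\frac12)\ge\nabla_nF(q,y)$. Summing over the same values of
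$y$ gives
\[
 F(q',y_l+\tfrac12)-F(q',y_{l-1}+\tfrac12)\ge F(q,y_l)-F(q,y_{l-1}).
\]
By \eqref{track} and \eqref{slice}, $\nabla_nF(q',y_k)=\Gamma k+O(1/N)$ for
$k=0,\dots,M$. The left-hand side above is therefore
$F(q',y_l)-F(q',y_{l-1})+\Gamma/2+O(1/N)$.
Since $b^l\cdot(q'-q)=1/2$, we get (ii).

For (iii), observe that
\[
 \nabla_1\Bigl(\sum_{l=1}^MW^N_l\Bigr)(q)
 =\nabla_1F(q,y_M)-\nabla_1F(q,y_0)+\Gamma\sum_{l=1}^Mb^l_1.
\]
Bound the first two terms by \eqref{track} with $i=1$, and substitute
\eqref{slice}. The terms containing $b^l_1$ cancel, and $\eta\|q\|_2^2$
contributes $\pm4D\eta$. This proves the Claim.

For $q\in\HH^d$ with $\|q\|_\infty\le N/2$, let $\overline W^N_l(q)$ be the
average of $W^N_l(q+a)$ over $a\in T\ZZ^d\cap[-N/2,N/2]^d$. By (i) and a
diagonal argument, there is a subsequence of the given values of $N$ along
which each $\overline W^N_l$ converges pointwise to a function $W_l$ on
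$\HH^d$. Translation by $Te_j$ changes only a fraction $O(1/N)$ of the terms
in the average, so $W_l$ is periodic by (i). By (ii),
$W_l(q+w/2)\ge W_l(q)$ for all $q$ and all $w\in E(v^l)$, and periodicity
forces equality. Hence $W_l$ is a $v^l$-wave.

Finally, $g_0$ and $g_M$ differ from the same quadratic form by periodic
functions. The right-hand sides of \eqref{sandwich} are thus periodic in
$q$, and (iii) yields \eqref{sandwich} in the limit.
\end{proof}

\section{Proximity lower bound}\label{sec:lower}

We now prove the main result.

\begin{theorem}\label{thm:lower}
For every $n\ge7$ there is a DDM-convex function $f:\ZZ^n\to\RR$ with the
following property. For every DDM-convex function $F$ on $\RR^n$ or on
$\HH^n$, there is $p\in\RR^n$ such that $f-p$ has a unique minimizer $z$ and
$F-p$ has no minimizer $\bar x$ with
\[
 \|\bar x-z\|_\infty\le2^{n-6}-2.
\]
\end{theorem}

We shall choose $g_0,\dots,g_M$ so that no waves on $\HH^d$ satisfy
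\eqref{sandwich}. Put
\begin{gather*}
 k=n-3,\qquad m=2^k,\qquad h=\frac m2-1,\qquad D=\frac m4-2,\\
 P=200m^3,\qquad T=2P,\qquad\omega=\frac\pi P,\qquad A=\frac1{2m^2\omega^2}.
\end{gather*}
We write $q=(t,r,x)$ with scalars $t,r$ and $x\in\RR^k$, so that $\Delta_1$
and $\nabla_1$ act on $t$. Let $\lambda(x)=\sum_{j=1}^k2^{j-1}x_j$.
As $\sigma$ runs through $\{-1,1\}^k$, the number $\lambda(\sigma)$ takes
each odd value between $-(m-1)$ and $m-1$ exactly once.

The product of $m-1$ sines
\[
 S(t)=\prod_{j=-h}^h\sin\bigl(\omega(t-j)\bigr)
\]
vanishes at all integers within distance $h$ of $P\ZZ$. Expanding it gives
$S(t)=\sum_\sigma c_\sigma\exp(-\ii\omega\lambda(\sigma)t)$ with complex
coefficients satisfying $\sum_\sigma|c_\sigma|\le1$. Define, on $\ZZ^d$,
\[
 u_\sigma(q)=A\real\bigl(c_\sigma\exp(\ii\omega\lambda(x-t\sigma))\bigr),
 \qquad
 u(q)=\sum_\sigma u_\sigma(q)=A\,S(t)\cos(\omega\lambda(x)).
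\]
Each $u_\sigma$ is a $(1,0,\sigma)$-wave. For $\xi\in\RR^d$ and $w\in V_1$ we
have $|\Delta_1\Delta_w\exp(\ii\xi\cdot q)|\le|\xi_1|\,\|\xi\|_1$. For the
frequencies above this is at most $2m^2\omega^2$, and hence
\begin{equation}\label{small}
 \sum_\sigma|\Delta_1\Delta_wu_\sigma|\le1\qquad(w\in V_1).
\end{equation}

Let $\psi:\ZZ\to\RR$ be the even function with $\psi(0)=0$ and
\[
 \psi(t+1)-2\psi(t)+\psi(t-1)=
 \begin{cases}
 0&(t\mbox{ is within distance $h-1$ of }P\ZZ),\\
 1&(\mbox{otherwise}).
 \end{cases}
\]
Then $\psi(t)=0$ for $|t|\le h$. The mean of the second difference over a
period is $\kappa=1-(2h-1)/P\ge1/2$. The function
$B(t)=\psi(t)-\kappa t^2/2$ has period $P$. Indeed, $B(t+P)-B(t)$ is constant
by the choice of $\kappa$, and it vanishes at $t=-P/2$ because $B$ is even.
Thus $B(t-r)$ is a $(1,1,\zero)$-wave and $B(t+r)$ is a $(1,-1,\zero)$-wave.

For a constant $L>0$, let
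\[
 g_0(q)=\psi(t)+\psi(t-r)+\psi(t+r)+L\bigl(r^2+\|x\|_2^2\bigr).
\]
With $M=m+4$, we obtain $g_1,\dots,g_M$ by adding the waves
\[
 -B(t-r),\quad-B(t+r),\quad u_\sigma\ \ (\sigma\in\{-1,1\}^k),\quad
 B(t-r),\quad B(t+r)
\]
one at a time, in this order; the order among the $u_\sigma$ is arbitrary.
Then $g_M=g_0+u$. The first two waves spread the curvature in $t$ evenly, so
that the partial sums of the $u_\sigma$ can be added. The last two restore
the region in which $\Delta_1g_0$ vanishes.

\begin{lemma}\label{lem:g}
If $L$ is sufficiently large, then $g_0,\dots,g_M$ are DDM-convex.
\end{lemma}
\begin{proof}
We check \eqref{mixed}. For $i\ne1$, the term with $L$ contributes $2L$,
while all other terms have bounded second differences. A large $L$ therefore
suffices.

Let $i=1$ and $w\in V_1$. The functions $\psi(t)$, $\psi(t\pm r)$ and
$\kappa(t\pm r)^2/2$ make nonnegative contributions by (F1). This settles
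$g_0$, $g_1$ and $g_2$.
For $3\le l\le m+2$, the function $g_l$ contains the terms
\[
 \tfrac\kappa2(t-r)^2+\tfrac\kappa2(t+r)^2=\kappa(t^2+r^2).
\]
They contribute $2\kappa\ge1$, which dominates the partial sum of the
$u_\sigma$ by \eqref{small}.
For $l=m+3$ and $l=m+4$, it is enough to show that
$\Delta_1\Delta_w(\psi(t)+u)\ge0$. The contribution of $\psi(t)$ is
$\psi(t+2)-2\psi(t+1)+\psi(t)$. If it equals $1$, we use \eqref{small}.
Otherwise $t+1$ is within distance $h-1$ of $P\ZZ$, so that
$S(t)=S(t+1)=S(t+2)=0$ and $\Delta_1\Delta_wu(q)=0$.
\end{proof}

Fix such an $L$.

\begin{lemma}\label{lem:nowaves}
For these $g_0,\dots,g_M$ and $D$, no sum $W$ of $(1,\pm1,\zero)$-waves and
$(1,0,\sigma)$-waves $(\sigma\in\{-1,1\}^k)$ on $\HH^d$ satisfies
\eqref{sandwich}.
\end{lemma}
\begin{proof}
Suppose that $W$ does. Let $\langle\cdot\rangle$ denote the average over
$x\in(\HH\cap[0,2P))^k$, and put
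\[
 \varphi(t)=\bigl\langle\nabla_1W(t,0,x)\exp(-\ii\omega\lambda(x))\bigr\rangle
 \qquad(t\in\HH).
\]
We first show that $\varphi$ is identically zero.
A $(1,\pm1,\zero)$-wave is independent of $x$. It contributes nothing to
$\varphi$, since $\langle\exp(-\ii\omega\lambda(x))\rangle=0$.
A $(1,0,\sigma)$-wave $W'$ satisfies $W'(t,0,x)=W'(0,0,x-t\sigma)$ for
$t\in\HH$. By periodicity, its contribution is a constant multiple of
$\exp(-\ii\omega\lambda(\sigma)t)$. Therefore
\begin{equation}\label{expsum}
 \varphi(j/2)=\sum_\sigma a_\sigma\zeta_\sigma^{\,j}\quad(j\in\ZZ),
 \qquad\zeta_\sigma=\exp(-\ii\omega\lambda(\sigma)/2),
\end{equation}
for some complex numbers $a_\sigma$. The $m$ numbers $\zeta_\sigma$ are
distinct.

Both $\psi$ and $S$ vanish at the integers in $[-h,h]$. Hence $\Delta_1g_0$
and $\Delta_1g_M$ vanish at all integer points $(t,0,x)$ with
$-h\le t\le h-1$. By \eqref{sandwich}, $\varphi(t)=0$ whenever
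\[
 -h+D\le\lfloor t\rfloor\le h-1-D.
\]
These are $4(h-D)=m+4$ consecutive points of $\HH$. Since a Vandermonde
matrix with distinct nodes is nonsingular, all $a_\sigma$ in \eqref{expsum}
are zero. Thus $\varphi=0$.

We next find a point at which $\varphi$ is nonzero. We have
$0\le\Delta_1\Delta_1g_0\le3$ and, by Lemma~\ref{lem:g} and \eqref{small},
$0\le\Delta_1\Delta_1g_M\le4$. Hence \eqref{sandwich} implies
\begin{equation}\label{coarse}
 |\nabla_1W(q)-\Delta_1u(\lfloor q\rfloor)|\le7D\qquad(q\in\HH^d).
\end{equation}
Moreover, $S(0)=0$ and
$S(P/2)=\prod_{j=-h}^h\cos(\omega j)\ge1-m^3\omega^2\ge1/2$.
There is thus an integer $t_0$ with $S(t_0+1)-S(t_0)\ge1/P$.
Since $\langle\cos^2(\omega\lambda(x))\rangle=1/2$ and
$|\lambda(x)-\lambda(\lfloor x\rfloor)|\le m/2$ for $x\in\HH^k$, we have
\[
 \bigl\langle\cos(\omega\lambda(\lfloor x\rfloor))\cos(\omega\lambda(x))\bigr\rangle
 \ge\frac12-\frac{m\omega}2\ge\frac14.
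\]
Together with \eqref{coarse}, this yields
\[
 \real\varphi(t_0)\ge\frac A{4P}-7D
 =\frac{25m}{\pi^2}-\frac{7m}4+14>0,
\]
which contradicts $\varphi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:g}, Proposition~\ref{prop:waves} applies to
$g_0,\dots,g_M$. By its part (2) and Lemma~\ref{lem:nowaves}, for all
sufficiently large $N$ no function tracks $f_N$ within $D$. Let $f=f_N$ for
such an $N$, and put $\rho=2^{n-6}-2$, so that $D=2\rho+2$.

Let $F$ be DDM-convex on $\RR^n$ or on $\HH^n$. The hypothesis of
Lemma~\ref{lem:track} must fail. That is, there is $z\in\ZZ^n$ such that,
for every $p$ for which $z$ minimizes $f-p$, the function $F-p$ has no
minimizer within distance $\rho$ of $z$. By
Proposition~\ref{prop:waves}~(1), we can choose $p$ so that $z$ is the unique
minimizer of $f-p$.
\end{proof}

Let $\rho_n(\Omega)$ be the infimum of those $\rho$ for which every
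DDM-convex function $f:\ZZ^n\to\RR$ has a $\rho$-relaxation on $\Omega$.
Theorems~\ref{thm:upper} and \ref{thm:lower} give its exponential rate of
growth.

\begin{corollary}\label{cor:rate}
For $n\ge7$ and $\Omega\in\{\RR^n,\HH^n\}$,
\[
 2^{n-6}-2\le\rho_n(\Omega)\le n2^{n-2}-\tfrac12.
\]
In particular, $\lim_{n\to\infty}\rho_n(\Omega)^{1/n}=2$.
\end{corollary}

\begin{remark}
Doubling the mesh preserves DDM-convexity, with a proximity bound linear in
$n$ \cite[Theorems~6.1 and 7.3]{TT21}. The case $\Omega=\HH^n$ shows that
this operation has no approximate inverse with a subexponential bound.
The obstruction comes from requiring DDM-convexity on the finer domain:
if ordinary convexity were enough, the convex closure of $f$ would have
proximity distance zero.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:lower} the vector $p$ depends on $F$, as it must, since
a single prescribed minimizer can be matched by a separable quadratic
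function. The theorem concerns the location of minimizers and gives no
estimate of the loss in objective value. The proof shows that every
sufficiently large $N$ works, without giving an explicit threshold.
We do not know whether the factor $n$ in the upper bound of
Corollary~\ref{cor:rate} is necessary.
\end{remark}

\end{document}
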